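# The Time–Regret Trade-off of Online Path Learning with Gappy Count-Based Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much computation online path learning requires when the gains count gappy $n$-grams with a discount rate $\gamma$. Cortes, Kuznetsov, Mohri, Rahmanian and Warmuth reduce this problem to an additive one on a context-dependent automaton. We show that, for an ensemble of $r$ predictors with $\ell$ substructures, every such automaton needs $r^\ell$ transitions, as many as there are paths. We then give a lower bound for arbitrary algorithms. Under the Strong Exponential Time Hypothesis (SETH), regret $T^{1-\theta}$ over $T$ rounds requires total time $T^{\alpha\theta-o(1)}$, where $\alpha=\ln r/\ln(1/\gamma)$, even with full information. Finally, we match this bound on every acyclic automaton of out-degree $r$, even with full bandit feedback. Thus, under SETH, nearly optimal regret is attainable in nearly linear time exactly when $r\gamma^2\le 1$.

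## 1. Introduction

Combining several translators or speech recognizers word by word amounts to choosing a path in a directed graph. When the gain of a path is a sum over its edges, the best path can be learned online in polynomial time, with full information (Takimoto and Warmuth, 2003; Kalai and Vempala, 2005) or with bandit feedback (Awerbuch and Kleinberg, 2008; Maiti et al., 2025). Common measures of sequence similarity are not of this form. An important example, used for text and biological sequences, compares the counts of *gappy* $n$-grams, where an occurrence that skips $k$ symbols has weight $\gamma^k$.

Cortes et al. (2015) gave full information algorithms for non-additive path learning that are efficient under assumptions on the outputs of the experts. Cortes et al. (2019) removed those assumptions for count-based gains and also covered the semi-bandit and full bandit settings. They construct a *context-dependent automaton* on which the gains are additive, and their algorithms run in time polynomial in its size. They extend the construction to gappy gains and describe the resulting algorithms as efficient, but do not bound the size of the automaton in that case.

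This paper shows how efficient such algorithms can be. Let $r$ bound the out-degree of the graph, and put
$$\alpha=\frac{\ln r}{\ln(1/\gamma)}.$$
We prove three things.

- For ensembles, no automaton with fewer transitions than there are paths makes gappy gains additive. If an error $\epsilon$ is allowed, the size needed is $\epsilon^{-\alpha}$, up to factors polynomial in the length, until it reaches the number of paths.
- Under SETH, no algorithm of any kind achieves regret $T^{1-\theta}$ in total time $T^{c}$ with $c<\alpha\theta$.
- Every pair with $\theta<1/2$ and $c>\max\{1,\alpha\theta\}$ is achievable in all three feedback settings.

For example, with two translators and $\gamma=0.9$, regret $\sqrt T$ costs time about $T^{3.29}$, and the best regret in nearly linear time is about $T^{0.85}$.

Truncating long gaps and applying a known algorithm does not reach this trade-off. Updating the truncated automaton in every round costs $T^{1+\alpha\theta}$. With full information, the lazy updates of Kalai and Vempala (2005) reduce this to about $T+T^{(1+\alpha)\theta}$. Matching the lower bound requires the whole run to cost about as much as a single offline optimization. In general, online learning can be far more expensive than offline optimization (Hazan and Koren, 2016).

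Our size bound is a rectangle argument in the tradition of lower bounds for dynamic programming (Jerrum and Snir, 1982; Korhonen, 2021). For exact representations, a weaker bound of $2^{\Omega(\ell)}$ can also be derived from Fiorini et al. (2015). The time bound uses the grouping and copying of variables familiar from SETH bounds for graphs of small width (Lokshtanov et al., 2018). Our algorithms use a hierarchy of time scales in which learners on short intervals support a learner on a longer one. Peng and Zhang (2023) and Peng and Rubinstein (2023) used such hierarchies to save memory. Here each scale has its own truncated automaton, so that the large automata are consulted rarely.

Section 2 describes the setting. Section 3 states the lower bounds and Section 4 the matching algorithms. The proofs are in Appendices A and B.

## 2. Basic Notation and Setup

Fix integers $r,n\ge2$ and a rational $\gamma\in(0,1)$. Constants and degrees of polynomials may depend on them.

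The *expert automaton* $\mathscr A$ is acyclic, has one initial state, and has at most $r$ transitions leaving each state. Its accepting paths form a set $\mathscr P$ of size $N$. In round $t\in[T]$, every transition outputs a symbol of an alphabet $\Sigma$, so a path $\pi$ outputs a string $\mathrm{out}_t(\pi)$. There is also a target string $y_t$. We let $s$ bound both the number of transitions and the length of the targets. In particular, $N\le2^s$.

For a string $x$ and $w\in\Sigma^n$, define
$$\Theta(x)_w=\sum_{i_1<\dots<i_n}\gamma^{\,i_n-i_1+1-n}\;\mathbf 1\{x_{i_1}\cdots x_{i_n}=w\}.$$
The exponent is the *gap* of the occurrence. The gappy $n$-gram gain of $\pi$ is
$$\mathscr U_t(\pi)=\Theta(\mathrm{out}_t(\pi))\cdot\Theta(y_t).$$

After choosing $\pi_t$, the learner observes $y_t$ and all outputs (*full information*), $y_t$ and the outputs along $\pi_t$ (*semi-bandit*), or only $\mathscr U_t(\pi_t)$ (*full bandit*). Its regret is $\max_\pi\sum_t(\mathscr U_t(\pi)-\mathscr U_t(\pi_t))$. The horizon is known, and the adversary is oblivious unless stated otherwise. *Running time* means total time, including pre-processing.

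A pair $(\theta,c)$ with $\theta>0$ is *achievable* if some algorithm has expected regret at most $\mathrm{poly}(s)\,T^{1-\theta}$ and running time at most $\mathrm{poly}(s)\,T^c$ on all such automata.

We use SETH (Impagliazzo and Paturi, 2001) for bounded-error randomized algorithms. By the sparsification lemma (Impagliazzo et al., 2001), it can be stated as follows. For every $\delta>0$ there are $q$ and $\Delta$ such that satisfiability of $q$-CNF formulas with $v$ variables and at most $\Delta v$ clauses cannot be decided in time $O(2^{(1-\delta)v})$.

## 3. Lower Bounds

Both lower bounds concern the *ensemble automaton* $\mathscr A_{r,\ell}$, with $\ell\ge n$. It has states $0,\dots,\ell$ and $r$ parallel transitions between consecutive states. A path is a vector $\pi\in[r]^\ell$, and $\pi(i)$ is the predictor used at position $i$. We take $\Sigma=\{0,1\}$ and the fixed target $1^n$.

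For positions $i<j$ and sets $A,B\subseteq[r]$, the *test* $(i,A,j,B)$ is the following round. Take a window of $\max\{n,j-i+1\}$ consecutive positions containing $i$ and $j$. At $n-2$ other positions of the window, all predictors output 1. The predictors in $A$ output 1 at position $i$, and those in $B$ output 1 at position $j$. All remaining outputs are 0. The gain is then
$$\kappa\cdot\mathbf 1\{\pi(i)\in A,\ \pi(j)\in B\},\qquad \kappa=\gamma^{\max\{0,\,j-i+1-n\}}\ge\gamma^{\,j-i-1}.\tag{1}$$
A condition on a single position is tested, with $\kappa=1$, by using the full set $[r]$ at an adjacent position.

### 3.1 Size of Context-Dependent Automata

An *$\epsilon$-additive representation* of $\mathscr A$ is an acyclic automaton $\mathscr A'$ with one initial state, together with a map from its accepting paths onto $\mathscr P$. For every round, it must be possible to assign real gains to the transitions of $\mathscr A'$ so that the sum along each accepting path is within $\epsilon$ of the gain of its image.

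We assume that final states of $\mathscr A'$ have no outgoing transitions, which can be arranged by appending one transition to each. We do not assume that $\mathscr A'$ is deterministic or that it processes the positions in any particular order.

**Theorem 1.** *Every $\epsilon$-additive representation of $\mathscr A_{r,\ell}$ has at least $\min\{r^\ell,(4\epsilon)^{-\alpha}\}$ transitions. For $\epsilon=0$, it has at least $r^\ell$.*

The bound for $\epsilon=0$ is attained by giving each path its own transition. It applies to the gappy construction of Cortes et al. (2019), whose bandit regret bounds grow with the square root of the number of transitions.

The proof uses only $O(r^2\ell^2)$ tests. Hence building the automaton incrementally, a possibility raised in that paper, does not avoid the bound if the automaton must represent all paths and be additive on the rounds seen so far.

### 3.2 Running Time of Arbitrary Algorithms

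The same exponent limits algorithms that use no automaton.

**Theorem 2.** *Assume SETH, and let $1\le c<\alpha\theta$. No full information algorithm for the automata $\mathscr A_{r,\ell}$ has expected regret at most $2^{o(\ell)}T^{1-\theta}$ and running time at most $2^{o(\ell)}T^c$. This holds even for a binary alphabet, a fixed target, and i.i.d. rounds.*

Since $\alpha\to\infty$ as $r\to\infty$, SETH rules out, for every fixed $\gamma>0$, a polynomial-time algorithm with regret $\mathrm{poly}(s)\,T^{1-\Omega(1)}$ on ensembles of all sizes.

## 4. Algorithms

We now allow any expert automaton and work with the normalized gains $g_t=\mathscr U_t/s^{2n}\in[0,1]$.

### 4.1 Truncated Context-Dependent Automata

A *feature* is the indicator that a path contains given transitions $e_1,\dots,e_n$, in this order and with a given gap. Let $\mathcal F$ be the space of functions on $\mathscr P$ spanned by the features and the constant 1. Its dimension is at most $d=s^{n+1}+1$, and $g_t\in\mathcal F$.

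Let $\mathcal F_k$ be the subspace spanned by 1 and the features with gap less than $k$. Discarding all other occurrences gives $g_t^{(k)}\in\mathcal F_k$ with
$$0\le g_t-g_t^{(k)}\le\gamma^k.\tag{2}$$

**Lemma 3.** *Each of the following tasks takes time $\mathrm{poly}(s)\,r^k$.*

*(a) Given $f\in\mathcal F_k$, maximize $f$, or sample a path with probability proportional to $e^{f}$.*

*(b) Given a positive $D\in\mathcal F_k$, find a* spanner *for $D$. This is a list of at most $d$ paths $\sigma_i$ such that any values at these paths extend uniquely to a function in $\mathcal F_k$, and*
$$\frac{|f(\pi)|}{D(\pi)}\le 2d\,\max_i\frac{|f(\sigma_i)|}{D(\sigma_i)}\qquad\text{for all }f\in\mathcal F_k,\ \pi\in\mathscr P.\tag{3}$$

### 4.2 Full Information: Recursive Hedge Algorithm

The algorithm replaces the distribution of Hedge by a sample, which it keeps for a long block of rounds. The sample can miss a rare path that does very well during the block. A recursive copy of the algorithm protects against this. The copy has a shorter horizon, so it needs only a coarser automaton. Giving it a small prior weight is an instance of defensive importance sampling (Hesterberg, 1995).

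Let $\Lambda=\ln N+8$ and $M=\lceil8\Lambda^2\rceil$. For horizon $T$, put $\eta=\sqrt{8\Lambda/T}$, and take the least $k$ with $\eta T\gamma^k\le M^{-2}$. Let $\tilde\nu_t$ be the distribution on paths proportional to $\exp(\eta\sum_{u<t}g_u^{(k)})$.

If $T\le M$, the algorithm draws $\pi_t$ from $\tilde\nu_t$. Otherwise it splits the horizon into $M$ blocks whose lengths differ by at most one. In a block starting at round $t$, it does the following.

1. Draw $M^4$ independent paths from $\tilde\nu_t$.
2. Start an independent copy of the algorithm whose horizon is this block.
3. Run Hedge with rate $\eta$ over the copy and the sampled paths. The copy has prior weight $1/M$, and the paths share the rest equally.

**Theorem 4.** *For the normalized gains, Recursive Hedge has expected regret at most $\sqrt{T(\ln N+8)/2}$. Its running time is $\mathrm{poly}(s)\,(T\log T+T^{\alpha/2})$.*

This is the usual bound for Hedge over all $N$ paths, with $\ln N+8$ in place of $\ln N$.

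### 4.3 Semi-Bandit and Full Bandit: Pool Algorithm

With bandit feedback, the learner cannot evaluate a copy that it does not follow. We therefore let all time scales contribute paths to one small pool, and run a single multi-armed bandit algorithm on the slots of the pool.

For a bandit problem with gains $g_t(i)\in[0,1]$ and chosen arms $i_t$, write $x_I(i)=\sum_{t\in I}(g_t(i)-g_t(i_t))$ for an interval $I$ of rounds. We need small regret on every interval, together with estimates that have small *relative* error.

**Lemma 5.** *Let $T\ge36P$, $\zeta\in(0,1]$ and $U=(3\ln(4PT^3)+18)\sqrt{PT}$. There is a $P$-armed bandit algorithm, using time $O(P)$ per round, that maintains estimates $\hat x_I(i)$ with the following property. Against any adaptive adversary, with probability at least $1-1/T$, all intervals $I$ and arms $i$ satisfy*
$$x_I(i)\le U,\qquad|\hat x_I(i)-x_I(i)|\le\zeta|x_I(i)|+2U/\zeta.$$

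Fix $\theta<1/2$ and a constant number $J$ of levels. With $C$ a sufficiently large absolute constant, set
$$M=\max\{20,\lceil T^{\theta/J}\rceil\},\qquad \zeta=\frac1{500\,dM^2},\qquad m=\lceil CdM\ln(JMT)\rceil,\qquad P=J(m+d),$$
$$T_0=\lceil\max\{T^{1-\theta},\,2U/\zeta^2\}\rceil,\qquad \Gamma=s+1+d\log_2(1+M+T),\qquad R_j=\Gamma^jT_0 .$$
If $T<36P$, then $T\le T_0$ and the learner plays arbitrarily.

Otherwise, for $0\le j\le J$, partition the rounds into consecutive *$j$-intervals* of length $T_0M^j$, the last possibly shorter. The algorithm of Lemma 5 chooses among $P$ slots, and the learner plays the path in the chosen slot.

Level $j\in[J]$ controls $m+d$ slots and uses the truncation $k=\lceil\log_{1/\gamma}(M^{j-1}/\zeta)\rceil$. At the start of each $j$-interval it sets $D_1\equiv1$. The function $D_b\in\mathcal F_k$ records how far each path has fallen behind the learner. The $(j-1)$-intervals $I_1,I_2,\dots$ inside the $j$-interval are its *blocks*. For block $b$, the level does the following.

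1. Fill its slots with a spanner $(\sigma_i)$ for $D_b$ and $m$ independent paths drawn with probability proportional to $e^{-D_b}$. Spare slots repeat a path.
2. At the end of the block, compute
$$\hat z_b(\sigma_i)=\frac{\hat x_{I_b}(\sigma_i)}{R_{j-1}},\qquad h_b=\max\Big\{1,\ \max_i\frac{|\hat z_b(\sigma_i)|}{3D_b(\sigma_i)}\Big\}.$$
3. Let $f_b\in\mathcal F_k$ take the values $\hat z_b(\sigma_i)/h_b$ on the spanner, and set $D_{b+1}=D_b+1-f_b$.

If some $D_b$ is not positive, the level stops changing its slots. The analysis shows that this is unlikely.

The factor $h_b$ scales down blocks in which a spanner path does so badly that extrapolation from it is unreliable. A volume argument shows that there are only $O(d\log T)$ such blocks in each interval.

**Theorem 6.** *Let $0<\theta<1/2$ and $c>\max\{1,\alpha\theta\}$. With suitable parameters, the Pool algorithm uses only full bandit feedback and runs in time $\mathrm{poly}(s)\,T^c$. Against any adaptive adversary, its regret is at most $\mathrm{poly}(s)\,T^{1-\theta}$ with probability at least $1-2/T$.*

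Making $T$ predictions takes time at least $T$. Testing $\pi(1)=1$ or $\pi(1)\ne1$ according to a fair coin forces expected regret $\Omega(\sqrt T)$. Together with Theorems 2 and 6, these two observations give the trade-off.

**Corollary 7.** *Assume SETH. In each of the three feedback settings, the achievable pairs are, up to boundary points, exactly those with*
$$\theta\le\tfrac12\qquad\text{and}\qquad c\ge\max\{1,\alpha\theta\}.$$
*In particular, $(\tfrac12-\delta,\,1+\delta)$ is achievable for all small $\delta>0$ if and only if $r\gamma^2\le1$.*

**Remark.** We describe the algorithms in exact arithmetic, but floating-point numbers with $\mathrm{poly}(s,\log T)$ bits suffice. The samplers need only inverse-polynomial accuracy in total variation, and the inequalities used for the bandit weights and for $f_b$ leave room for rounding. The exponents in Corollary 7 are unaffected.

## 5. Conclusion and Open Problems

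Gappy gains admit no compact exact additive representation. Their computational cost is governed by the single exponent $\ln r/\ln(1/\gamma)$, whatever the feedback. Two questions remain.

(1) The degree of the polynomial in Theorem 6 grows as $(\theta,c)$ approaches the boundary. Can bandit feedback give regret $\mathrm{poly}(s,\log T)\sqrt T$ within the running time of Theorem 4?

(2) Our algorithms do most of their work between blocks. Can the same trade-off be achieved with worst-case time $T^{c-1}$ per round?

## Appendix A. Proofs of the Lower Bounds

### A.1 Proof of Theorem 1

We may assume $\epsilon<1/4$. Let $k=\min\{\ell,\lceil\log_{1/\gamma}(1/4\epsilon)\rceil\}$, with $k=\ell$ if $\epsilon=0$. Then $4\epsilon<\gamma^{k-1}$, and it suffices to find $r^k$ transitions.

Fix a state of $\mathscr A'$. For a prefix $p$ leading to it from the initial state and a suffix $u$ leading from it to a final state, let $\pi_{p,u}\in[r]^\ell$ be the image of $pu$. Let $f$ be the indicator in a test with $j-i\le k$. Then
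$$f(\pi_{p,u})-f(\pi_{p',u})-f(\pi_{p,u'})+f(\pi_{p',u'})=0.\tag{4}$$
Indeed, the same combination of additive gains vanishes. By (1), the left side is therefore an integer of absolute value at most $4\epsilon/\gamma^{k-1}<1$.

Call a position *past* at this state if its value can be changed by changing only the prefix. Call it *future* if its value can be changed by changing only the suffix. A position that is neither has the same value on all paths through the state.

*Claim: a past position $i$ and a future position $j$ satisfy $|i-j|>k$.*

Since $i$ is past, there are $p,p',a$ with $\pi_{p,u}(i)=a\ne\pi_{p',u}(i)$ for some $u$. By (4) for the condition $\pi(i)=a$, this holds for every $u$. In the same way, there are $u,u',b$ such that position $j$ has value $b$ with suffix $u$, and a different value with suffix $u'$, whatever the prefix.

If $i=j$, the pair $(p,u)$ gives $a=b$ while $(p,u')$ gives $a\ne b$, which is impossible. If $0<|i-j|\le k$, the condition "$\pi(i)=a$ and $\pi(j)=b$" holds for exactly one of the four pairs, contradicting (4). This proves the claim.

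The initial state has a future position, and a final state has none. So every accepting path uses a transition $e$ from a state with a future position to a state without one. There are two cases.

- If the origin of $e$ has a past position, choose a past and a future position there at minimum distance. At least $k$ positions lie between them, and these are neither past nor future.
- If the origin of $e$ has no past position, then neither the part before $e$ nor the part after $e$ affects the image. All paths through $e$ have the same image.

In both cases the images of the paths through $e$ agree on $k$ positions, so there are at most $r^{\ell-k}$ of them. Such transitions must account for all $r^\ell$ images, so there are at least $r^k$. ∎

### A.2 Proof of Theorem 2

Suppose that an algorithm has expected regret at most $p(\ell)T^{1-\theta}$ and time at most $p(\ell)T^c$, where $p(\ell)=2^{o(\ell)}$. Choose $\rho>0$ with $(1+\rho)^2c/(\alpha\theta)<1$. Fix any $q$ and $\Delta$, and consider a $q$-CNF formula with $v$ variables and $K\le\Delta v$ clauses, for large $v$.

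**Encoding.** Choose a constant $h$ such that $h'=\lfloor h\log_2r\rfloor$ satisfies $h\log_2r\le(1+\rho)h'$. Fix a surjection $[r]^h\to\{0,1\}^{h'}$. Applied group by group, it encodes truth assignments by $u=h\lceil v/h'\rceil$ digits in $[r]$. Each clause depends on at most $qh$ digits. A *witness* for the clause is an assignment to those digits that satisfies it.

Divide the positions of the ensemble into consecutive *rows* of length $w=u+\lfloor\rho u\rfloor$. Each row holds one copy of the $u$ digits, followed by $\lfloor\rho u\rfloor$ selector positions. Assign every clause to a row, and give each of its witnesses $\omega$ its own selector position $i_\omega$ in that row.

A clause has at most $r^{qh}$ witnesses, so a constant number of rows suffices. Hence $\ell=O(v)$, and
$$w\log_2r\le(1+\rho)^2v+O(1).\tag{5}$$

**Objective.** For a path $\pi$, let $e_\omega(\pi)$ count the digits in the row of $\omega$ that disagree with $\omega$. Let $e(\pi)$ count the pairs of corresponding digits in consecutive rows that differ. Define the integer
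$$F(\pi)=\sum_\omega\mathbf 1\{\pi(i_\omega)=1\}\,\big(1-e_\omega(\pi)\big)-e(\pi).$$
At most one witness of each clause has $e_\omega=0$, so $F\le K$. Equality forces all rows to hold the same digits and every clause to be satisfied. Conversely, a satisfying assignment gives a path with $F=K$: set exactly the selectors of the agreeing witnesses to 1.

The function $F$ is a sum of $O(v)$ terms $\pm\mathbf 1\{\pi(i)\in A,\pi(j)\in B\}$ with $0<j-i\le w$. A negative term equals
$$-1+\mathbf 1\{\pi(i)\notin A\}+\mathbf 1\{\pi(i)\in A,\ \pi(j)\notin B\}.$$
So, up to an additive constant, $F$ is the sum of the indicators of $Q=O(v)$ tests, each with $\kappa\ge\gamma^w$.

**Simulation.** In each round, independently choose one of these tests uniformly. Present it with probability $\gamma^w/\kappa$, and otherwise let all outputs be 0. The expected gain of $\pi$ is $\gamma^wF(\pi)/Q$ plus a constant.

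Run the algorithm for
$$T=\big\lceil(3Q\,p(\ell)\gamma^{-w})^{1/\theta}\big\rceil$$
rounds, and accept if some played path has $F=K$.

An unsatisfiable formula is never accepted. For a satisfiable formula, each play with $F<K$ loses at least $\gamma^w/Q$ in expectation against an optimal path. Therefore
$$\Pr(\text{reject})\cdot\frac{T\gamma^w}{Q}\le p(\ell)T^{1-\theta}\le\frac{T\gamma^w}{3Q},$$
so the error probability is at most $1/3$.

Since $c\ge1$, the total time, including generating the rounds and evaluating $F$, is
$$2^{o(v)}\gamma^{-wc/\theta}=2^{o(v)}r^{wc/(\alpha\theta)}\le2^{\left((1+\rho)^2c/(\alpha\theta)+o(1)\right)v}$$
by (5). The constant in the exponent is below 1 and does not depend on $q$ or $\Delta$. This contradicts SETH. ∎

## Appendix B. Proofs for the Algorithms

### B.1 Proof of Lemma 3

Take the automaton whose states remember the last $k+n-2$ transitions of $\mathscr A$, or all of them if fewer have been read. It has at most $s\,r^{k+n-1}$ transitions, and its accepting paths correspond bijectively to $\mathscr P$. Charging each occurrence to its last transition makes every $f\in\mathcal F_k$ additive, up to a constant. Dynamic programming then gives (a).

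For (b), let $\phi(\pi)$ be the 0/1 vector listing the constant 1 and the features with gap less than $k$. Let $S=\{\phi(\pi)/D(\pi):\pi\in\mathscr P\}$. Optimizing a linear function over $S$ means optimizing a ratio of linear functions, with positive denominator, over a set of 0/1 vectors of dimension at most $d$. This takes $\mathrm{poly}(d)$ linear optimizations over those vectors (Radzik, 1992), and (a) supplies them.

With $\mathrm{poly}(d)$ linear optimizations over $S$, one can find the span of $S$ and then a basis contained in $S$ in which every element of $S$ has coefficients in $[-2,2]$ (Awerbuch and Kleinberg, 2008). The corresponding paths satisfy (b). ∎

### B.2 Proof of Theorem 4

We use the standard guarantee for Hedge (Cesa-Bianchi and Lugosi, 2006, Chapter 2). Over $L$ rounds with gains in $[0,1]$, prior weights $w_i$ and total gains $G_i$, its expected gain is at least
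$$\frac1\eta\ln\sum_iw_ie^{\eta G_i}-\frac{\eta L}8.\tag{6}$$

Let $\nu_t\propto\exp(\eta\sum_{u<t}g_u)$. By (2), $\tilde\nu_t\ge e^{-M^{-2}}\nu_t$, so the two distributions are within $M^{-2}$ in total variation. We show by induction on $T$ that the expected regret is at most $\Lambda/\eta+\eta T/8=\sqrt{\Lambda T/2}$.

If $T\le M$, then (6) gives regret at most $(\ln N)/\eta+\eta T/8+T/M^2$, and $T/M^2\le8/\eta$.

Otherwise, consider a block of length $L\le2T/M$ starting at round $t$. Let $G(\pi)$ be the gain of $\pi$ in the block, and let $G^*=\max_\pi G(\pi)$. By induction, the expected gain of the copy is at least
$$G^*-\sqrt{\Lambda T/M}\ge G^*-1/\eta.$$

Let $Z$ be the mean of $e^{\eta(G-G^*)}\in[0,1]$ under $\nu_t$, and let $\hat Z$ be its average over the sampled paths. The bias and the standard deviation of $\hat Z$ are each at most $M^{-2}$, so $\mathbb E|\hat Z-Z|\le2M^{-2}$.

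Expression (6) is convex and increasing in the gain of the copy, which is independent of the sample. By Jensen's inequality, the learner's expected gain in the block is at least
$$G^*+\frac1\eta\,\mathbb E\ln\Big(\big(1-\tfrac1M\big)\hat Z+\frac1{eM}\Big)-\frac{\eta L}8 .$$
The logarithm is $eM$-Lipschitz in $\hat Z\ge0$. Its expectation is therefore at least
$$\ln Z+\ln(1-1/M)-2e/M\ge\ln Z-8/M.$$
So the expected gain in the block is at least
$$\frac1\eta\ln\mathbb E_{\nu_t}e^{\eta G}-\frac8{M\eta}-\frac{\eta L}8.$$
Over the $M$ blocks, the first terms telescope to at least $\max_\pi\sum_tg_t(\pi)-(\ln N)/\eta$. This proves the regret bound.

A call with horizon $T'$ has $r^k\le\mathrm{poly}(s)\,T'^{\alpha/2}$. Apart from its recursive calls, it costs $\mathrm{poly}(s)(T'+T'^{\alpha/2})$. At depth $j$ there are at most $M^j\le T$ calls, each with horizon at most $2T/M^j$. If $\alpha\le2$, each of the $O(\log T)$ depths costs $\mathrm{poly}(s)\,T$. If $\alpha>2$, the bounds $M^j(2T/M^j)^{\alpha/2}$ decrease geometrically with $j$. Both cases give the stated time. ∎

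### B.3 Proof of Lemma 5

We combine EXP3.P (Auer et al., 2002) with Fixed Share (Herbster and Warmuth, 1998). Put $\beta=(PT)^{-1/2}$, $\mu=3\beta P\le1/2$ and $L=\ln(4PT^3)$. Starting from the uniform distribution $w_1$, draw $i_t$ from $p_t=(1-\mu)w_t+\mu/P$, and set
$$\hat g_t(i)=\frac{g_t(i)\mathbf 1\{i_t=i\}}{p_t(i)},\qquad\tilde g_t(i)=\hat g_t(i)+\frac{2\beta}{p_t(i)},$$
$$w_{t+1}(i)=\Big(1-\frac1T\Big)\frac{w_t(i)e^{\beta\tilde g_t(i)}}{Z_t}+\frac1{PT},\qquad Z_t=\sum_jw_t(j)e^{\beta\tilde g_t(j)}.$$
Define $\hat x_I(i)=\sum_{t\in I}(\hat g_t(i)-g_t(i_t))$ and $V_I(i)=\sum_{t\in I}1/p_t(i)$.

The martingale differences $\hat g_t(i)-g_t(i)$ are at most $1/(3\beta)$ in absolute value and have conditional variance at most $1/p_t(i)$. For $0<\lambda\le\beta$, the inequality $e^x\le1+x+x^2$ for $x\le1$ shows that
$$\mathbb E\exp\big(\pm\lambda(\hat x_I(i)-x_I(i))-\lambda^2V_I(i)\big)\le1.$$
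By a union bound, with probability at least $1-1/T$,
$$|\hat x_I(i)-x_I(i)|\le\lambda V_I(i)+L/\lambda\qquad\text{for all }I,\ i\text{ and }\lambda\in\{\beta,\zeta\beta\}.\tag{7}$$
Assume this event.

The weights lie in $[1/(PT),1]$ and $(1-1/T)^T\ge1/4$. Hence
$$\beta\sum_{t\in I}\tilde g_t(i)\le L+\sum_{t\in I}\ln Z_t.$$
We have $\beta\tilde g_t\le1$, $w_t\le(1+2\mu)p_t$ and $p_t\tilde g_t\le2$. Also $\sum_jp_t(j)\tilde g_t(j)=g_t(i_t)+2\beta P$. It follows that
$$\ln Z_t\le\beta\big(g_t(i_t)+10\beta P\big)+4\beta^2\sum_j\tilde g_t(j).$$
By (7) and $3\beta V_I(j)\le T$, we have $\sum_{t\in I}\tilde g_t(j)\le2T+L/\beta$. Combining these bounds gives
$$\hat x_I(i)+2\beta V_I(i)\le(L+18)\sqrt{PT}+4PL.$$
Now (7) with $\lambda=\beta$ and the bound $4P\le\sqrt{PT}$ yield
$$x_I(i)+\beta V_I(i)\le U.$$
This proves the first claim. Substituting it into (7) with $\lambda=\zeta\beta$ bounds the error by $\zeta(U-x_I(i))+L/(\zeta\beta)\le\zeta|x_I(i)|+2U/\zeta$. ∎

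### B.4 A Counting Lemma

The next lemma uses the characteristic function of a convex cone, a standard tool in interior point methods (Güler, 1996).

**Lemma 8.** *Let $1=F_1\le F_2\le\dots\le H$ pointwise, where each $F_b\in\mathcal F$ and $H$ is a constant. There are at most $d\log_2H$ indices $b$ such that $F_{b+1}(\pi)\ge2F_b(\pi)$ for some path $\pi$.*

*Proof.* Choose a basis of $\mathcal F$, of size $d'\le d$, and let $\psi(\pi)\in\mathbb R^{d'}$ list its values at $\pi$. These vectors generate a closed full-dimensional cone $\mathcal C$. Each positive $F\in\mathcal F$ corresponds to a linear form that is positive on $\mathcal C\setminus\{0\}$. In particular, $\mathcal C$ contains no line.

The integral $v(F)=\int_{\mathcal C}e^{-F(z)}\,dz$ is finite and positive. It is non-increasing in $F$, and $v(H)=H^{-d'}v(1)$.

A line parallel to $\psi(\pi)$ that meets $\mathcal C$ does so in a half-line $z_0+\mathbb R_{\ge0}\psi(\pi)$. The integral along it is $\|\psi(\pi)\|\,e^{-F(z_0)}/F(\pi)$. So if $F_{b+1}(\pi)\ge2F_b(\pi)$, Fubini's theorem gives $v(F_{b+1})\le v(F_b)/2$. This can happen at most $d'\log_2H$ times. ∎

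### B.5 Proof of Theorem 6

**The good event.** The sets $\{f>0\}$ with $f\in\mathcal F$ have VC dimension at most $d$. By the $\epsilon$-net theorem (Blumer et al., 1989), a sample of size $O(\epsilon^{-1}(d\ln(1/\epsilon)+\ln(1/\delta)))$ meets every such set of probability greater than $\epsilon$, except with probability $\delta$.

Apply this to each batch of $m$ paths, conditionally on the past, with $\epsilon=1/(100M)$ and $\delta=1/(JT^2)$. With probability at least $1-2/T$, all batches have this property and the conclusion of Lemma 5 holds. The rest of the regret analysis is deterministic on this event.

Write $x_I(\pi)=\sum_{t\in I}(g_t(\pi)-g_t(\pi_t))$. We prove by induction on $j$ that
$$x_I(\pi)\le R_j\qquad\text{for every $j$-interval $I$ and every path }\pi.\tag{8}$$
For $j=0$ this holds because $|I|\le T_0$.

Fix a $j$-interval with $j\ge1$, and put $z_b=x_{I_b}/R_{j-1}\in\mathcal F$ for each of its at most $M$ blocks. We have three facts.

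- By induction, $z_b\le1$ on all paths.
- By (2) and the choice of $k$, some $z_b'\in\mathcal F_k$ satisfies $|z_b-z_b'|\le\zeta$ on all paths.
- By Lemma 5 and $R_{j-1}\ge2U/\zeta^2$, each path in this level's slots satisfies $z_b\le\zeta$ and $|\hat z_b-z_b|\le\zeta(|z_b|+1)$. Since $\zeta\le1/2$, the latter gives $|\hat z_b-z_b|\le2\zeta(|\hat z_b|+1)$.

Define $D_1^*=1$ and $D_{b+1}^*=D_b^*+1-z_b/h_b$. These functions lie in $\mathcal F$, are non-decreasing in $b$, and take values in $[1,1+M+T]$.

**Step 1: the estimates have small relative error.** We claim that, on all paths,
$$|D_b-D_b^*|\le\frac{D_b^*}{8M},\qquad\Big|f_b-\frac{z_b}{h_b}\Big|\le\frac{D_b^*}{8M^2}.\tag{9}$$
The first inequality holds for $b=1$. Suppose that it holds for $b$. Then $1/2\le D_b\le2D_b^*$, so the level has not stopped.

On the spanner, $|\hat z_b|/h_b\le3D_b$, and therefore
$$\Big|f_b-\frac{z_b'}{h_b}\Big|\le\frac{2\zeta(|\hat z_b|+1)+\zeta}{h_b}\le6\zeta D_b+3\zeta\le12\zeta D_b.$$
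By (3), on every path,
$$|f_b-z_b/h_b|\le24d\zeta D_b+\zeta\le52d\zeta D_b^*\le D_b^*/(8M^2).$$
This is the second inequality for $b$. Summing these errors over the blocks so far, and using the monotonicity of $D^*$, gives the first inequality for $b+1$.

**Step 2: few blocks are scaled down.** If $h_b>1$, some spanner path $\sigma$ has $|f_b(\sigma)|=3D_b(\sigma)$. By (9),
$$|z_b(\sigma)|/h_b\ge2D_b^*(\sigma)\ge2.$$
Since $z_b/h_b\le1$, the value $z_b(\sigma)$ must be negative. Hence $D_{b+1}^*(\sigma)\ge2D_b^*(\sigma)$. By Lemma 8, at most $d\log_2(1+M+T)$ blocks have $h_b>1$.

**Step 3: the scaled regret is small.** Put
$$X_b=b-D_b^*=\sum_{a<b}z_a/h_a,\qquad\tilde X_b=b-D_b,\qquad W_b=\sum_\pi e^{X_b(\pi)}.$$
The samples for block $b$ are drawn in proportion to $e^{\tilde X_b}$.

Let $b\le M$. If $D_b^*(\pi)\le2M$, then (9) gives $|X_b(\pi)-\tilde X_b(\pi)|\le1/4$. Otherwise both values are at most $-M/2$. Thus
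$$e^{X_b}\le2e^{\tilde X_b}+e^{-M/2},\qquad e^{\tilde X_b}\le2e^{X_b}+e^{-M/2}.\tag{10}$$

We show by induction that $W_b\le N(1+(b-1)/M)$, starting from $W_1=N$. Given this bound for $b$, (10) implies $\sum_\pi e^{\tilde X_b(\pi)}\le5N$.

The set $S=\{z_b>\zeta\}$ contains no sampled path. By the net property, its sampling probability is at most $1/(100M)$. That property holds for all sets of this form at once, so it does not matter that $z_b$ depends on the sample. By (10) and $M\ge20$,
$$\sum_{\pi\in S}e^{X_b(\pi)}\le\frac N{10M}+Ne^{-M/2}\le\frac N{5M}.$$
We have $z_b/h_b\le\zeta$ outside $S$ and $z_b/h_b\le1$ on $S$. Therefore
$$W_{b+1}\le e^\zeta W_b+\frac{eN}{5M}\le W_b+\frac NM,$$
which completes this induction.

At the end of the interval, every path thus satisfies $\sum_bz_b/h_b\le\ln(2N)\le s+1$. Undoing the scaling adds $(1-1/h_b)z_b\le1$ for each block with $h_b>1$. By Step 2, $\sum_bz_b\le\Gamma$, which proves (8).

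**Regret.** Since $T_0M^J\ge T$, the horizon is a single $J$-interval. We have $M=O(T^{1/J})$ and $U/\zeta^2\le\mathrm{poly}(s,\log T)\,M^{9/2}\sqrt T$. So the regret is at most
$$\Gamma^JT_0\le\mathrm{poly}(s,\log T)\,\max\{T^{1-\theta},\,T^{1/2+5/J}\}.$$

**Running time.** The bandit algorithm costs $\mathrm{poly}(s,\log T)\,MT$. Level $j$ handles at most $M^{J-j+1}$ blocks in all, and its truncation satisfies $r^k\le\mathrm{poly}(s)\,M^{\alpha(j+1)}$. By Lemma 3, its total cost is at most
$$\mathrm{poly}(s,\log T)\,M^{J-j+2+\alpha(j+1)}\le\mathrm{poly}(s,\log T)\,M^{J\max\{1,\alpha\}+2+\alpha}.$$
Since $M^J=O(T^\theta)$, the overall time is
$$\mathrm{poly}(s,\log T)\,T^{\max\{1,\alpha\theta\}+(2+\alpha)/J}.$$

Finally, run the algorithm with a parameter $\theta'\in(\theta,1/2)$ such that $\max\{1,\alpha\theta'\}<c$, and take $J$ large enough. The slack in the exponents absorbs the logarithmic factors. Multiplying by $s^{2n}$ converts the regret back to the original gains. ∎
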